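# Characterization of convergent ratio tests for a multi-objective trust region scheme using separation theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article determines which ratio tests make a multi-objective trust region scheme with a common matrix converge. A test may be any closed, monotone rule on the relative sizes of the current actual and predicted reductions that accepts well predicted steps. The objectives are twice continuously differentiable, and the iterates and matrices are assumed bounded. Let $A$ be the set of accepted ratio vectors. A critical accumulation point is guaranteed exactly when $0\notin\operatorname{conv}A$. Criticality of all accumulation points is guaranteed exactly when a linear functional is positive on $A$, and $O(\epsilon^{-2})$ complexity exactly when such a functional has a positive infimum. The worst-case iteration count of every test is found up to a constant factor in $\epsilon$. All lower bounds are attained on one nonconvex problem, with suitably chosen matrices. For uniformly positive definite matrices, the first condition gives all three guarantees. The maximum reduction test of Bisui and Panda satisfies none of the conditions, and their algorithm can cycle on two strongly convex quadratics.

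**Keywords** Trust region method · Multi-objective optimization · Acceptance test · Critical point · Worst-case complexity

**Mathematics Subject Classification** 49M37 · 65K05 · 90C26 · 90C29 · 90C60

## 1 Introduction

Consider the problem

$$(MOP)\quad \min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_m(x))^T,\qquad m\ge2.$$

Descent methods for (MOP) compute a step from local models of all the objectives, without weights fixed in advance. Line search methods of this type are given in [1,11], and trust region methods in [2,4,17,21]. With one objective, a trust region step is judged by one number, the ratio of actual to predicted reduction. With $m$ objectives there are $m$ such numbers, and a rule is needed to combine them.

Several rules are in use. The strict test requires a sufficient reduction of every objective [2,4]. Villacorta et al. [21] test the function $\max_jf_j$. Among line searches, Chen et al. [6] test a sum weighted by the current multipliers, and the nonmonotone rules of [15,16] allow controlled increases. Bounds of order $\epsilon^{-2}$ are proved for particular rules in [12,13,16]. These works give sufficient conditions for convergence. A necessary and sufficient condition on the ratio test does not seem to be available.

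Bisui and Panda [3] use a much more permissive rule. Their subproblem has a common matrix and a single predicted reduction. A step is accepted if the *largest* actual reduction is a sufficient fraction of this prediction, whatever happens to the other objectives. This suggests the following question. *How permissive can a ratio test be, and what does each relaxation cost?*

In this article the question is answered for all tests in the sense of Definition 2, for $C^2$ objectives, bounded iterates and bounded matrices. The three classical conclusions of trust region theory are a critical accumulation point, criticality of all accumulation points, and $O(\epsilon^{-2})$ complexity. They are shown to be equivalent to three different ways of separating the accepted ratio vectors from the origin. A geometric formula is also obtained for the worst-case complexity of each test. Every exponent $\ge2$ occurs, and the lexicographic test needs $\Theta(\epsilon^{-2m})$ iterations. The worst case is taken over problems and over bounded sequences of matrices. As a by-product, the convergence statement [3, Theorem 5] is shown to be false, and a sharp safeguard for its test is given.

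Some earlier ideas should be credited. The sufficiency proofs extend standard trust region arguments [7], and the use of a weighted sum as a surrogate in proofs is familiar (see [14]). For one objective, Yuan [23] showed that simple decrease can leave non-critical accumulation points, and general radius rules are studied in [18]. An $O(\epsilon^{-2m})$ upper bound is known for a different method, direct multisearch [8]. Lower bounds are usually built by interpolation along a prescribed sequence [5]. Here they are mainly built from a function of Whitney's type [22], which lets one problem serve for all tests and tolerances. Related functions give counterexamples for the subgradient method in [19].

Section 2 contains the notation. The tests, the algorithm and the worst-case problem are developed in Sect. 3. The main theorems are proved in Sect. 4 and applied to particular tests in Sect. 5. Section 6 concludes the article.

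## 2 Preliminaries

Denote $\Lambda_m=\{1,\dots,m\}$ and $\mathbf 1=(1,\dots,1)^T$, and let $e_i$ be the unit coordinate vectors. Vector inequalities are componentwise, and $\le$ allows equality. The Euclidean norm and its operator norm are written $\|\cdot\|$, and $\|\cdot\|_\infty$ is the maximum norm. Throughout, $F\in C^2(\mathbb R^n,\mathbb R^m)$ and $g_j=\nabla f_j$.

**Definition 1** ([11]) A point $x$ is critical if no $d$ satisfies $g_j(x)^Td<0$ for all $j\in\Lambda_m$.

By Gordan's theorem, $x$ is critical if and only if the continuous function

$$\sigma(x)=\min\{\|v\| : v\in\operatorname{conv}\{g_1(x),\dots,g_m(x)\}\}$$

vanishes at $x$. The following facts are standard.

**Theorem 1** (Rockafellar [20]) *Let $S\subseteq\mathbb R^m$ be nonempty.*

1. *Every point of $\operatorname{conv}S$ is a convex combination of $m+1$ points of $S$. If $S$ is compact, so is $\operatorname{conv}S$.*
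2. *If $0\notin\operatorname{conv}S$, some $w\ne0$ satisfies $w^Tz\ge0$ on $S$. Some $w$ satisfies $\inf_{z\in S}w^Tz>0$ if and only if $0\notin\operatorname{cl}\operatorname{conv}S$.*
3. *A vector $y$ lies in the closed convex cone generated by $S$ if and only if $w^Ty\ge0$ for every $w$ satisfying $w^Tz\ge0$ on $S$.*

## 3 Methodology

### 3.1 The trial step

Let $x$ be non-critical, $B$ symmetric positive definite and $\Delta>0$. As in [3], the trial step $d$ is the unique solution of

$$P(x,B,\Delta):\quad \min_{\|d\|\le\Delta}\ \phi(d)=\max_{j\in\Lambda_m}g_j(x)^Td+\tfrac12d^TBd.$$

Denote

$$Ared_j=f_j(x)-f_j(x+d),\qquad Pred_j=-g_j(x)^Td-\tfrac12d^TBd,$$

and $Pred=\min_jPred_j=-\phi(d)$. The first lemma is the usual Cauchy estimate. The second shows how a prescribed step can be produced.

**Lemma 1** *If $\|B\|\le M$, then $Pred\ge\frac12\sigma(x)\min\{\Delta,\sigma(x)/M\}$.*

*Proof* Let $v$ attain $\sigma=\sigma(x)$. Then $g_j(x)^Tv\ge\sigma^2$ for all $j$. For $t=\min\{\Delta,\sigma/M\}$ this gives $\phi(-tv/\sigma)\le-t\sigma+Mt^2/2\le-t\sigma/2$. □

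**Lemma 2** *Let $n\ge2$ and $\beta\in(0,1)$. Suppose that a vector $d$ satisfies $\max_jg_j(x)^Td=-2p<0$, and let $g$ be a gradient attaining the maximum. Put*

$$B=\frac{gg^T}{2p}+\tau\Big(I-\frac{dd^T}{\|d\|^2}\Big),\qquad \tau=\min\Big\{1,\frac{\beta\|g\|}{\|d\|}\Big\}.\tag{1}$$

*Then $B$ is positive definite, $\|B\|\le1+\|g\|^2/(2p)$ and $\|d\|\le\beta\|B^{-1}\|\|g\|$. Moreover, $d$ minimizes $\phi$ on $\mathbb R^n$, with $Pred=p$ and $Pred_j=-g_j(x)^Td-p$.*

*Proof* Both terms of $B$ are positive semidefinite. If $z^TBz=0$, then $z$ is parallel to $d$ and orthogonal to $g$, so $z=0$. The bound on $\|B\|$ is immediate. A unit vector $z\perp g$ has $z^TBz\le\tau$, so $\|B^{-1}\|\ge1/\tau$, which gives the bound on $\|d\|$.

Next, $Bd=-g$ and $d^TBd=2p$. Hence $d$ minimizes $g^Tz+\frac12z^TBz$. This function is at most $\phi(z)$, with equality at $z=d$. The remaining assertions follow. □

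### 3.2 Acceptance tests

Associate with a trial step the vectors $\rho,\pi\in\mathbb R^m$ given by

$$\rho_j=\frac{Ared_j}{Pred},\qquad \pi_j=\frac{Pred_j}{Pred}.$$

Then $\pi\in\Pi=\{\pi:\min_j\pi_j=1\}$. The pair $(\rho,\pi)$ records all $2m$ reductions up to a common factor.

**Definition 2** A *test* is a closed set $T\subseteq\mathbb R^m\times\Pi$ with the following properties.

- (T1) If $(\rho,\pi)\in T$ and $\rho'\ge\rho$, then $(\rho',\pi)\in T$.
- (T2) There is $\eta_0\in(0,1)$ such that $(\eta_0\pi,\pi)\in T$ for all $\pi\in\Pi$.

Its *acceptance set* is $A=\{\rho:(\rho,\pi)\in T\text{ for some }\pi\}$. The test is *simple* if $T=A\times\Pi$.

Thus larger reductions are never penalized, and a step is accepted if every objective achieves the fraction $\eta_0$ of its prediction. The rule of [3] is the simple test $\max_j\rho_j\ge\alpha_1$, where $0<\alpha_1<1$.

The following conditions, each implied by the next, will be used.

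- (S1) $0\notin\operatorname{conv}A$.
- (S2) There is $w$ with $w^T\rho>0$ for all $\rho\in A$.
- (S3) There is $w$ with $\inf_{\rho\in A}w^T\rho>0$.

By (T1), (S1) fails as soon as $\operatorname{conv}A$ contains a vector $\le0$. Also, any $w$ with $w^T\rho\ge0$ on $A$ satisfies $w\ge0$.

For $R\ge1$ define

$$A_R=\{\rho:\ (\rho,\pi)\in T\cap[-R,R]^{2m}\text{ for some }\pi\},$$

$$\mu(R)=\min\{\|z\|_\infty:z\in\operatorname{conv}A_R\},\qquad \Psi(R)=\frac R{\mu(R)}.\tag{2}$$

The sets $A_R$ are compact, contain $\eta_0\mathbf 1$ and increase to $A$. So $\mu$ is non-increasing and $\mu\le\eta_0$. By Theorem 1, (S1) means that $\mu(R)>0$ for every $R$, and (S3) means that $\inf_R\mu(R)>0$.

The next lemma is an elementary rearrangement estimate of Steinitz type.

**Lemma 3** *For every $\bar\rho\in\operatorname{conv}A_R$ there are $\rho^0,\rho^1,\ldots\in A_R$ with*

$$\Big\|\sum_{l<k}\rho^l-k\bar\rho\Big\|_\infty\le2(m+1)R\quad\text{for all }k.$$

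*Proof* Write $\bar\rho=\sum_{i=0}^m\theta_ia^i$ as a convex combination of points $a^i\in A_R$. Let $n_i(k)$ count the uses of the index $i$ among the first $k$ terms. The numbers $n_i(k)-k\theta_i$ have sum zero, so one of them is non-positive. Choose the corresponding $a^i$ as $\rho^k$. By induction, $n_i(k)-k\theta_i\le1$ for all $i$ and $k$. Since the sum is zero, $\sum_i|n_i(k)-k\theta_i|\le2(m+1)$, which gives the estimate. □

### 3.3 Algorithm

**Step 1.** Choose a test $T$, a point $x^0$, and constants $\beta\in(0,1)$, $\kappa>0$, $M>0$. Set $k=0$ and $\Delta^{-1}=+\infty$.

**Step 2.** If $\sigma(x^k)=0$, stop. Otherwise choose a symmetric positive definite $B^k$ with $\|B^k\|\le M$ and a finite radius $\Delta\ge\min\{\kappa\sigma(x^k),\Delta^{k-1}\}$.

**Step 3.** Solve $P(x^k,B^k,\Delta)$ for $d$ and compute $(\rho,\pi)$.

**Step 4.** If $(\rho,\pi)\notin T$, replace $\Delta$ by $\beta\Delta$ and go to Step 3.

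**Step 5.** Denote the current $d,\Delta,\rho,\pi,Pred$ by $d^k,\Delta^k,\rho^k,\pi^k,p_k$. Set $x^{k+1}=x^k+d^k$, increase $k$ by one and go to Step 2.

A sequence generated in this way is called a *run*, and iterations are counted by accepted steps. Denote $\sigma_k=\sigma(x^k)$ and $\hat\sigma_k=\min_{i\le k}\sigma_i$. Every run satisfies

$$F(x^k)-F(x^{k+1})=p_k\rho^k.\tag{3}$$

Under (S1), Theorem 1 and (3) show that $w^TF(x^k)$ is non-increasing for some nonzero $w\ge0$. In that case all runs are bounded if the objectives are coercive.

Step 2 covers the classical rules that do not reduce the radius after an accepted step. With $\kappa=\beta/M$ it also covers the explicit radius of [3], which has the form

$$\Delta=\beta_k'\,\|(B^k)^{-1}\|\max_j\|g_j(x^k)\|,\qquad\beta'_k\ge\beta.\tag{4}$$

A *full-step run* is a run which uses (4) and in which every first trial step minimizes $\phi$ on $\mathbb R^n$ and is accepted. All counterexamples below are bounded full-step runs. They are therefore also produced by any sufficiently large constant radius.

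### 3.4 A universal problem

A problem is now constructed on which (3) is essentially the only restriction on the function values. The first ingredient is a version of Whitney's example [22]. Its proof is included for completeness.

**Lemma 4** *There is a bounded $\omega\in C^2(\mathbb R^3)$ such that every $z\in[0,1]$ equals $\omega(y)$ for some $y\in[0,1]^3$ with $\nabla\omega(y)=0$.*

*Proof* Let $\mathcal C$ be the Cantor set obtained from $[0,1]$ by repeatedly removing open middle fifths. A gap of stage $i\ge1$ has length $\ell_i=\frac15(\frac25)^{i-1}$. Fix a smooth $b\ge0$ with support in $(0,1)$ and integral $1$. On each gap $(t_0,t_0+\ell_i)$ of stage $i$ put

$$h_i(t)=\tfrac67\,8^{-i}\ell_i^{-1}\,b\big((t-t_0)/\ell_i\big),$$

and put $h_i=0$ elsewhere. The $C^1$ norm of $h_i$ is $O((25/32)^i)$. Hence $h=\sum_ih_i$ is $C^1$, and $\chi(t)=\int_0^th$ is a bounded $C^2$ function with $\chi'=0$ on $\mathcal C$.

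The integral of $h$ over a gap of stage $i$ is $\frac678^{-i}$. Over an interval remaining after stage $i$ it is $\sum_{l>i}2^{l-i-1}\frac678^{-l}=\frac178^{-i}$. So $\chi=\sum_ia_i8^{-i}$ at the point of $\mathcal C$ with left-right address $(a_i)\in\{0,1\}^{\mathbb N}$. By expansion in base $8$, the function $\omega(y)=\chi(y_1)+2\chi(y_2)+4\chi(y_3)$ maps $\mathcal C^3$ onto $[0,1]$. Its gradient vanishes on $\mathcal C^3$. □

Let $n=4m+3$ and write $x=(y^1,\dots,y^m,q,s,v,t)$, where $y^j\in\mathbb R^3$, $q\in\mathbb R^m$ and $s,v,t\in\mathbb R$. Define $F^\star$ by

$$f_j^\star(x)=\omega(y^j)-q_js(1-s)+vt+\sum_{i=1}^n\big(\max\{0,x_i^2-1\}\big)^3.\tag{5}$$

These functions are $C^2$ and coercive. The last sum and its gradient vanish on $[0,1]^n$.

**Definition 3** A *walk* of $T$ is a finite or infinite sequence $z^k\in[0,1]^m$ with

$$z^{k+1}=z^k-p_k\rho^k,\qquad(\rho^k,\pi^k)\in T,\qquad 0<p_k\|\pi^k\|_\infty\le\tfrac12.$$

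**Lemma 5** *For every walk of every test there is a full-step run on $F^\star$, contained in $[0,1]^n$ and with $\|B^k\|\le2$, such that $F^\star(x^k)=z^k$ and $\sigma_k^2=2p_k$ at each step of the walk.*

*Proof* Define $x^k$ as follows. By Lemma 4, choose $y^j\in[0,1]^3$ with $\omega(y^j)=z^k_j$ and $\nabla\omega(y^j)=0$. Set

$$q=p_k(\pi^k+\mathbf 1),\qquad s=k\bmod2,\qquad v=\sqrt{2p_k-4p_k^2},\qquad t=0.$$

At the last point of a finite walk take $q=0$ and $v=0$ instead, which gives a critical point. Then $x^k\in[0,1]^n$ and $F^\star(x^k)=z^k$.

All partial derivatives of $f^\star_j$ at $x^k$ vanish except possibly

$$\partial_sf_j^\star=-q_j(1-2s),\qquad\partial_tf^\star_j=v.$$

Since $\min_jq_j=2p_k$, it follows that $\sigma_k^2=4p_k^2+v^2=2p_k$.

The step $d^k=x^{k+1}-x^k$ has $s$-component $1-2s=\pm1$ and $t$-component $0$. Hence $g_j(x^k)^Td^k=-q_j$. The maximum over $j$ is $-2p_k$, and it is attained by a gradient of squared norm $2p_k$. Lemma 2 gives $B^k$ with $\|B^k\|\le2$ for which $d^k$ is the first trial step, $Pred=p_k$ and $Pred_j=p_k\pi^k_j$. Also $Ared_j=p_k\rho_j^k$. So the step is accepted. □

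## 4 Convergence analysis

For iterates in a closed ball $X$ of diameter $D>0$, let $\Gamma,L>0$ bound $\|g_j\|$ and $\|\nabla^2f_j\|$ on the set of points within distance $1$ of $X$. Then $|Ared_j|$ and $Pred_j$ are at most $\Gamma\|d^k\|$, so

$$\|\rho^k\|_\infty,\ \|\pi^k\|_\infty\le\Gamma\|d^k\|/p_k.\tag{6}$$

The first theorem shows that the algorithm is well defined for every test.

**Theorem 2** *The inner cycle Step 3–Step 4 is finite. For a run in $X$, one has $p_k\ge c\hat\sigma_k^2$, where $c>0$ depends only on $\Gamma,L,M,\beta,\kappa,\eta_0$.*

*Proof* Let $x^k\in X$ and $c_1=\min\{1/\Gamma,(1-\eta_0)/(L+M)\}$. If $\Delta\le c_1\sigma_k$, then $\Delta\le1$, and $Pred\ge\sigma_k\Delta/2$ by Lemma 1. Taylor's theorem gives

$$Ared_j\ge Pred_j-\tfrac12L\Delta^2\ge Pred_j-(1-\eta_0)Pred\ge\eta_0Pred_j.$$

The step is accepted by (T1) and (T2). So the inner cycle is finite, and

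$$\Delta^k\ge\min\{\kappa\sigma_k,\Delta^{k-1},\beta c_1\sigma_k\}.$$

By induction, $\Delta^k\ge c_2\hat\sigma_k$ with $c_2=\min\{\kappa,\beta c_1\}\le1/M$. Lemma 1 gives the result with $c=c_2/2$. □

The next theorem identifies $\Psi$ as the worst-case complexity of the test.

**Theorem 3** *Suppose that $T$ satisfies (S1).*

1. *There is $C\ge1$, depending only on $D$ and the constants in Theorem 2, with the following property. If $0<\epsilon\le1$ and a run in $X$ has $\sigma_k\ge\epsilon$ for $0\le k<N$, then*
$$N\le\Psi(C\epsilon^{-2}).$$
2. *For $0<\epsilon\le(4m+4)^{-1/2}$ there is a full-step run on $F^\star$ in $[0,1]^n$, with $\|B^k\|\le2$ and $\sigma_k=\epsilon$ for $0\le k<N$, where*
$$N\ge\Psi\Big(\frac{\epsilon^{-2}}{4m+4}\Big).$$

*Proof* 1. Let $N\ge1$, $C=\max\{1,\Gamma D/c\}$ and $R=C\epsilon^{-2}$. For $k<N$, Theorem 2 gives $p_k\ge c\epsilon^2$, and then (6) gives $\rho^k\in A_R$. By (2) and (3),

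$$Nc\epsilon^2\mu(R)\le\mu(R)\sum_{k<N}p_k\le\Big\|\sum_{k<N}p_k\rho^k\Big\|_\infty=\|F(x^0)-F(x^N)\|_\infty\le\Gamma D.$$

Hence $N\le R/\mu(R)$.

2. Put $R=\epsilon^{-2}/(4m+4)\ge1$, $p=\epsilon^2/2$ and $N=\lfloor1/(4p\mu(R))\rfloor$. Apply Lemma 3 to a point $\bar\rho$ attaining $\mu(R)$, and let $z^k=\frac12\mathbf 1-p\sum_{l<k}\rho^l$. For $k\le N$,

$$\|z^k-\tfrac12\mathbf 1\|_\infty\le pk\mu(R)+2(m+1)Rp\le\tfrac14+\tfrac14.$$

Each $\rho^l\in A_R$ has a corresponding $\pi^l$ with $p\|\pi^l\|_\infty\le pR\le\frac12$. So this is a walk, and Lemma 5 gives the run. Finally, $N=\lfloor2(m+1)\Psi(R)\rfloor\ge\Psi(R)$, because $\Psi(R)\ge1$. □

Consider the following properties of a bounded infinite run.

- (P1) $\liminf_k\sigma_k=0$, that is, some accumulation point is critical.
- (P2) $\lim_k\sigma_k=0$, that is, every accumulation point is critical.
- (P3) $\hat\sigma_k=O(k^{-1/2})$.

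A test *guarantees* a property if the property holds for every bounded infinite run, for all $n$, all $F\in C^2$ and all choices allowed in the algorithm.

**Theorem 4** *For $i=1,2,3$, a test guarantees (P$i$) if and only if it satisfies (S$i$). If (S$i$) fails, then (P$i$) fails for a full-step run on $F^\star$ in $[0,1]^n$ with $\|B^k\|\le2$.*

*Proof* *Sufficiency of (S1).* By Theorem 3, an infinite bounded run has $\inf_k\sigma_k=0$. Since each $\sigma_k$ is positive, (P1) follows.

*Sufficiency of (S3).* Theorem 3 with $\epsilon=\min\{1,\hat\sigma_k\}$ gives $(k+1)\epsilon^2\le C/\inf_R\mu(R)$. This implies (P3).

*Sufficiency of (S2).* Suppose that $\bar x$ is a non-critical accumulation point. Choose $r,s>0$ such that $\sigma\ge s$ on the closed ball $U$ of radius $2r$ about $\bar x$. For $x^k\in U$, Lemma 1 and $\|d^k\|\le\min\{\Delta^k,D\}$ give

$$p_k\ge c_3\|d^k\|,\qquad c_3=\tfrac12s\min\{1,s/(MD)\}.$$

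By (6), these $\rho^k$ lie in the compact set $A_R$ with $R=\max\{1,\Gamma/c_3\}$. On this set $w^T\rho\ge\gamma$ for some $\gamma>0$. All terms $p_kw^T\rho^k$ are positive, and their sum is finite by (3) and boundedness. Hence

$$\gamma c_3\sum_{k:\,x^k\in U}\|d^k\|\le\sum_kp_kw^T\rho^k<\infty.$$

Choose $k_0$ such that $\|x^{k_0}-\bar x\|<r$ and $\sum_{k\ge k_0,\,x^k\in U}\|d^k\|<r$. By induction, $x^k\in U$ for all $k\ge k_0$. This contradicts (P1), which holds because (S2) implies (S1).

For necessity, Lemma 5 reduces the task to constructing suitable infinite walks. Each starts at $\frac12\mathbf 1$.

*Necessity of (S1).* If (S1) fails, then $0\in\operatorname{conv}A_R$ for some $R$. Lemma 3 with $\bar\rho=0$ gives an infinite walk with $p_k\equiv1/(4(m+1)R)$. So $\sigma_k$ is a positive constant.

The other two cases use the following consequence of Lemma 3. Let $\bar\rho\in\operatorname{conv}A$ and $t,\zeta>0$. For every sufficiently large $N$ there is a *block* of $N$ pairs $(\rho^l,\pi^l)\in T$ such that, with $p=t/N$,

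$$p\|\pi^l\|_\infty\le\tfrac12,\qquad\Big\|\sum_{l<k}p\rho^l-\frac kN\,t\bar\rho\Big\|_\infty\le\zeta\quad(0\le k\le N).\tag{7}$$

Put $\zeta_\nu=2^{-\nu-3}$, so that $\sum_{\nu\ge1}2\zeta_\nu=\frac14$.

*Necessity of (S2).* Let $W=\{w:w^T\rho\ge0\ \forall\rho\in A\}$. Choose finitely many vectors of $W$ that span its linear hull, and let $\bar w$ be their sum. If (S2) fails, some $(\rho^*,\pi^*)\in T$ has $\bar w^T\rho^*\le0$. Each chosen vector is then orthogonal to $\rho^*$, and hence so is all of $W$. By Theorem 1, $-\rho^*$ lies in the closed convex cone generated by $A$.

Fix $p^*>0$ with $p^*\|\rho^*\|_\infty\le\frac14$ and $p^*\|\pi^*\|_\infty\le\frac12$. For each $\nu\ge1$ choose $t_\nu>0$ and $\bar\rho^\nu\in\operatorname{conv}A$ with

$$\|t_\nu\bar\rho^\nu+p^*\rho^*\|_\infty\le\zeta_\nu.$$

Round $\nu$ of the walk consists of one step with data $(p^*,\rho^*,\pi^*)$, followed by a block (7) for $(\bar\rho^\nu,t_\nu,\zeta_\nu)$. If the round starts at $z$, then after $k$ of the $N$ steps of the block the position is within $2\zeta_\nu$ of $z-(1-k/N)p^*\rho^*$. In particular, the round ends within $2\zeta_\nu$ of $z$. So all positions are within $\frac14+\frac14$ of $\frac12\mathbf 1$ in the maximum norm, and they form a walk. The corresponding run has $\sigma_k^2=2p^*$ infinitely often.

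*Necessity of (S3).* If (S3) fails, there are $\bar\rho^\nu\in\operatorname{conv}A$ with $\nu\|\bar\rho^\nu\|_\infty\le\zeta_\nu$. Concatenate blocks for $(\bar\rho^\nu,\nu,\zeta_\nu)$, with lengths $N_\nu$ so large that $\nu/N_\nu$ decreases. Block $\nu$ stays within $2\zeta_\nu$ of its starting point, so this is a walk. If $k$ is the index of the last step of block $\nu$, then

$$(k+1)\hat\sigma_k^2\ge N_\nu\cdot\frac{2\nu}{N_\nu}=2\nu.$$

Hence (P3) fails. □

Section 5 shows that the three conditions are distinct. The next theorem shows that nearly singular matrices are responsible for the difference between the three guarantees.

**Theorem 5** *Consider only runs for which $B^k\succeq aI$ for some $a>0$ and all $k$. Then each of (P1), (P2), (P3) is guaranteed if and only if (S1) holds.*

*Proof* Assume (S1) and take such a bounded run. Strong convexity of $\phi$ gives $p_k\ge\frac a2\|d^k\|^2$. Since $Ared_j\ge Pred_j-\frac L2\|d^k\|^2$, it follows that $\rho^k\ge\pi^k-K\mathbf 1$, where $K=L/a$. The run is therefore also a run for the smaller test

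$$T'=\{(\rho,\pi)\in T:\rho\ge\eta_0\pi-K\mathbf 1\}.$$

By Theorem 4 it suffices to show that $T'$ satisfies (S3).

Otherwise there are convex combinations $\sum_{i=0}^m\theta_i^\nu\rho^{i,\nu}\to0$ with $(\rho^{i,\nu},\pi^{i,\nu})\in T'$. Each term is at least $-K\theta_i^\nu\mathbf 1$ and the sum is bounded, so each term is bounded. Pass to a subsequence along which all terms converge and $\theta^\nu\to\theta$.

If $\theta_i=0$, the limit of the $i$th term is $\ge0$. If $\theta_i>0$, then $\rho^{i,\nu}$ converges to some $\rho^i$. In this case $\pi^{i,\nu}$ is bounded by the definition of $T'$, so $\rho^i\in A$ because $T$ is closed. Thus $\sum_{\theta_i>0}\theta_i\rho^i\le0$, contrary to (S1).

If (S1) fails, the run constructed in Theorem 4 has constant $p_k=p$ and violates all three properties. Its matrices have the form (1), where $(g,d)$ lies in the compact set given by $\|g\|^2=2p$, $g^Td=-2p$ and $1\le\|d\|\le\sqrt n$. On this set (1) is continuous and positive definite. So the matrices are uniformly positive definite. □

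For simple tests, a failure of (S1) is cured neither by the Geršgorin update of [3] nor by convexity. Only one property of that update is needed. With $\lambda^k$ the multiplier vector of the subproblem, let

$$u^k=\sum_j\lambda^k_j\Big[2\big(f_j(x^k)-f_j(x^{k+1})\big)+\big(g_j(x^k)+g_j(x^{k+1})\big)^Td^k\Big].$$

When $u^k=0$, formulas (10) and (11) of [3] give $B^{k+1}=(1-c_k)\delta I+c_kB^k$, where $\delta>0$ and $c_k$ are parameters. Therefore

$$u^k=0\ \text{ and }\ B^k=\delta I\quad\Longrightarrow\quad B^{k+1}=\delta I.\tag{8}$$

**Theorem 6** *Suppose that a simple test violates (S1). Then, for suitable $n$, a periodic full-step run through non-critical points exists in each of the following settings.*

1. *The objectives are coercive polynomials, and the matrices are generated by the update of [3] from $B^0=\delta I$.*
2. *The objectives are strongly convex quadratics, and the matrices form a suitable periodic sequence.*

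*Proof* Write $\sum_{i=1}^Np_i\rho^i=0$ with $p_i>0$, $\rho^i\in A$ and $N\ge2$. One may assume $\min_j\rho^i_j\le1$. Indeed, if this minimum is $t>1$, replace $(p_i,\rho^i)$ by $(tp_i,\rho^i/t)$, noting that $\rho^i/t\ge\mathbf 1$ lies in $A$. Repeat the list twice, read indices modulo $2N$, and choose $z^i$ with $z^{i+1}=z^i-p_i\rho^i$.

For positive $\ell_1,\dots,\ell_N$, consider the closed polygon in $\mathbb R^N$ with successive edges

$$\ell_1e_1,\dots,\ell_Ne_N,-\ell_1e_1,\dots,-\ell_Ne_N.\tag{9}$$

Its $2N$ vertices are distinct, and consecutive edges are orthogonal.

1. Let $x^i$ and $d^i=x^{i+1}-x^i$ be the vertices and edges of (9) with $\ell_i^2=2p_i/\delta$. Let $j(i)=1$ for odd $i$ and $j(i)=2$ for even $i$. Prescribe

$$f_j(x^i)=z^i_j,\qquad g_j(x^i)=-a_{ij}\delta d^i+b_{ij}d^{i-1}.$$

For $j=j(i)$ take $a_{ij}=1$ and $b_{ij}=0$. For $j\ne j(i)$ take $a_{ij}=2/\beta$, and determine $b_{ij}$ from

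$$2(z_j^{i-1}-z_j^i)+(b_{ij}-a_{i-1,j}\delta)\|d^{i-1}\|^2=0.\tag{10}$$

Hermite interpolation gives polynomials with these data. Adding a high power of $\prod_i\|x-x^i\|^2$ makes them coercive without changing the data.

For $B=\delta I$, the step $d^i$ minimizes $\phi$ at $x^i$, with $Pred=p_i$ and with $j(i)$ as the only active index. The radius (4) is at least $2\|d^i\|$ and the ratio vector is $\rho^i$, so the step is accepted. Since $j(i)\ne j(i+1)$, equation (10) at the index $i+1$ says that $u^i=0$. By (8), the matrix remains $\delta I$.

2. Take $x^i=e_i\in\mathbb R^{2N}$ and $d^i=e_{i+1}-e_i$. Put $h_{ij}=2p_i\max\{2-\rho_j^i,1\}$ and fix $0<\gamma<\frac12\min_{i,j}h_{ij}$. For each $j$, let the columns of $Q_j$ be the successive vertices of (9) with $\ell_i^2=h_{ij}-2\gamma$. Then $H_j=Q_j^TQ_j+\gamma I$ is positive definite and $(d^i)^TH_jd^i=h_{ij}$.

Let $f_j(x)=\frac12x^TH_jx+b_j^Tx$, where $b_j$ is determined by $f_j(e_i)=z^i_j$. Then

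$$g_j(x^i)^Td^i=-p_i\rho^i_j-\tfrac12h_{ij}=-p_i\max\{2,1+\rho^i_j\}.$$

The maximum over $j$ is $-2p_i$. Lemma 2 supplies a matrix for which $d^i$ is the first trial step, and its ratio vector is $\rho^i\in A$. □

## 5 Examples and result analysis

In this section $0<\eta<1$, and $\operatorname{mean}(\rho)=\frac1m\sum_j\rho_j$.

**A cycle in one variable** Apply Algorithm 3.4 of [3], with any admissible parameters and a stopping tolerance below $4$, to

$$f_1(x)=2\delta(x-1)^2,\qquad f_2(x)=2\delta(x+1)^2,\qquad x^0=-2,\quad B^0=\delta.$$

The gradients at $x^0$ are $-12\delta$ and $-4\delta$, so the radius is $12$. The step is $d^0=4$, with multiplier $(0,1)$ and $Pred=8\delta$. The actual reductions are $16\delta$ and $-16\delta$. Thus $\max_j\rho_j=2$, the point $x^1=2$ is accepted, and the next radius exceeds $12$. Moreover,

$$u^0=-32\delta+4(-4\delta+12\delta)=0,$$

so $B^1=\delta$. By symmetry the iterates alternate between $-2$ and $2$, whereas the critical set is $[-1,1]$.

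The level set and the matrices are bounded, so [3, Theorem 5] does not hold as stated. The telescoping sum (15) in its proof treats the index of the largest reduction as independent of $k$.

**A sharp safeguard** For $\gamma\ge0$, consider the test

$$\max_j\rho_j\ge\eta\quad\text{and}\quad\min_j\rho_j\ge-\gamma.\tag{11}$$

It implies $\mathbf 1^T\rho\ge\eta-(m-1)\gamma$, so (S3) holds if $\gamma<\eta/(m-1)$. Otherwise the average of the cyclic shifts of $(\eta,-\gamma,\dots,-\gamma)$ is $\le0$, and (S1) fails.

**Other ways of combining the reductions** The maximum in [3] may be replaced by another average.

**Corollary 1** *Let $\Phi:\mathbb R^m\to\mathbb R$ be non-decreasing, with $\Phi(tz+s\mathbf 1)=t\Phi(z)+s$ for $t>0$ and $s\in\mathbb R$. The test $\Phi(\rho)\ge\eta$ satisfies (S3) if there is $w\ge0$ with $\mathbf 1^Tw=1$ and $\Phi(z)\le w^Tz$ for all $z$. Otherwise it violates (S1).*

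*Proof* The assumptions give $\Phi(s\mathbf 1)=s$ and make $\Phi$ Lipschitz, so this is a test. The first assertion is immediate. If (S1) holds, there is $w\ge0$ with $\mathbf 1^Tw=1$ and $w^T\rho\ge0$ on $A$. For all $z$ and $t>0$, the vector $\eta\mathbf 1+t(z-\Phi(z)\mathbf 1)$ lies in $A$. Letting $t\to\infty$ gives $w^Tz\ge\Phi(z)$. □

For symmetric $\Phi$, averaging over permutations reduces the criterion to $\Phi\le\operatorname{mean}$. For instance, $\theta\max+(1-\theta)\min$ with $\theta\in[0,1]$ gives a convergent test exactly when $\theta\le1/m$.

**Separate denominators** The strict test of [2] uses the individual ratios $r_j=Ared_j/Pred_j=\rho_j/\pi_j$. Tests based on these ratios allow much less freedom.

**Corollary 2** *Let $E\subseteq\mathbb R^m$ be closed, with $\eta\mathbf 1\in E$ and $E+\mathbb R^m_+\subseteq E$. For the test $r\in E$ the following hold.*

1. *(S1) holds if and only if the objectives can be ordered so that every $r\in E$ is nonzero and has a positive first nonzero component.*
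2. *(S2) holds if and only if there is $J\subseteq\Lambda_m$ such that $(r_j)_{j\in J}$ is non-negative and nonzero for every $r\in E$.*
3. *(S3) holds if and only if such a $J$ can be chosen with $\inf_{r\in E}\max_{j\in J}r_j>0$.*

*In particular, a test of this kind that guarantees (P1) never allows some fixed objective to increase.*

*Proof* The positive multiples of elements of $A$ are exactly the vectors $(t_jr_j)_j$ with $r\in E$ and all $t_j>0$.

1. Lexicographically positive vectors form a convex set that omits $0$. This proves sufficiency.

Conversely, assume (S1), and suppose that $j_1,\dots,j_s$ have been chosen, where $0\le s<m$. Let $E_s$ consist of the $r\in E$ that vanish at these indices. Some remaining index $j$ has $r_j\ge0$ on all of $E_s$. Otherwise, for each remaining $j$, a vector of $E_s$ could be rescaled to have $j$th component $-m$ and all other components in $[-1,1]$. The sum of these vectors would be $\le0$, contrary to (S1). Take such an index as $j_{s+1}$. Since $0\notin E$, the resulting order has the stated property.

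2 and 3. Given $w\ge0$ as in (S2), let $J$ be its support. Positivity of $\sum_jw_jt_jr_j$ for all $t_j>0$ forces $(r_j)_{j\in J}$ to be non-negative and nonzero. If $w$ is as in (S3), the choice $\pi=\mathbf 1$ also gives the uniform bound. For both converses, take $w$ to be the indicator vector of $J$ and use $\pi\ge\mathbf 1$. □

Thus averaging the ratios is safe with the common denominator of [3], but not with separate denominators. This resembles the contrast in social choice between utilitarian rules under comparable units and dictatorship under incomparable units [9].

**The lexicographic test** Accept a step if, for some $i$,

$$\rho_1,\dots,\rho_{i-1}\ge0\quad\text{and}\quad\rho_i\ge\eta.\tag{12}$$

Put $Q=1+R/\eta$, $w_i=Q^{m-i}$ and $S=\sum_iw_i=\eta(Q^m-1)/R$. If $\rho\in A_R$ satisfies (12) with index $i$, then

$$w^T\rho\ge\eta w_i-R\sum_{l>i}w_l=\eta.$$

Hence $\mu(R)\ge\eta/S$. The vectors $a^i=\eta e_i-R\sum_{l>i}e_l$ belong to $A_R$ and satisfy $\sum_iQ^{i-1}a^i=\eta\mathbf 1$. So $\mu(R)=\eta/S$, that is,

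$$\Psi(R)=(1+R/\eta)^m-1.$$

Therefore (S1) holds, and the worst-case complexity is $\Theta(\epsilon^{-2m})$. However, (S2) fails. Indeed, letting $R\to\infty$ in $a^1$ shows that a functional which is non-negative on $A$ is a multiple of $\rho_1$, and so it vanishes at $\eta e_2\in A$.

**Tests with arbitrarily slow convergence** Let $h:\mathbb R\to(0,\eta]$ be continuous and non-increasing, and accept a step if

$$\operatorname{mean}(\rho)\ge h\big(\max_j\rho_j\big).\tag{13}$$

This test lowers the demand on the mean when one objective does very well. It satisfies (S2) with $w=\mathbf 1$.

On $A_R$ the mean is at least $h(R)$. The vector with first component $R$ and all others equal to $(mh(R)-R)/(m-1)$ lies in $A_R$, as do its cyclic shifts. Their average is $h(R)\mathbf 1$. Hence $\mu(R)=h(R)$, and (S3) holds exactly when $\inf h>0$.

The choice $h(t)=\eta\max\{1,t\}^{-s}$ with $s\ge0$ gives complexity $\Theta(\epsilon^{-2-2s})$. Faster decay of $h$ gives arbitrarily large complexity, already for $m=2$, although (P2) still holds.

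**Result analysis** Table 1 collects these results. Convergence does not require any objective to decrease monotonically. On the other hand, a strict decrease of a fixed weighted sum at every step does not by itself give a polynomial bound.

**Table 1** Guarantees and worst-case iteration counts, for fixed $m$ and fixed parameters

| Test | (P1) | (P2) | (P3) | Iterations |
|---|---|---|---|---|
| $\min_j\rho_j\ge\eta$ | yes | yes | yes | $\Theta(\epsilon^{-2})$ |
| $\operatorname{mean}(\rho)\ge\eta$ | yes | yes | yes | $\Theta(\epsilon^{-2})$ |
| (11) with $(m-1)\gamma<\eta$ | yes | yes | yes | $\Theta(\epsilon^{-2})$ |
| (13) with $h(t)=\eta\max\{1,t\}^{-s}$, $s>0$ | yes | yes | no | $\Theta(\epsilon^{-2-2s})$ |
| Lexicographic test (12) | yes | no | no | $\Theta(\epsilon^{-2m})$ |
| $\operatorname{mean}(r)\ge\eta$ | no | no | no | infinite |
| $\max_j\rho_j\ge\eta$ [3] | no | no | no | infinite |

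## 6 Conclusion

The convergent ratio tests for a trust region scheme with a common matrix have been characterized, for $C^2$ objectives, bounded iterates and bounded matrices. The results differ from earlier analyses in the following respects.

(i) The conditions are necessary as well as sufficient, and they cover every test of Definition 2. Weighted sums are classically a modelling choice [10]. Here a fixed decreasing weighted sum is forced by any test that guarantees criticality of all accumulation points.

(ii) The complexity of a test is obtained from the distance between the origin and a convex set in $\mathbb R^m$. One problem in $4m+3$ variables attains all the lower bounds.

(iii) The maximum reduction test can cycle. It guarantees (P1)–(P3) under the safeguard (11) exactly when $\gamma<\eta/(m-1)$.

Tests that use past iterations, multipliers or the values $F(x^k)$ themselves, as in [6,15,21], are outside Definition 2. The lower bounds of Theorems 3 and 4 use a nonconvex problem and matrices chosen for the purpose. The corresponding complexity for convex objectives, or for one fixed quasi-Newton update, is left for future work.

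## References

1. Ansary, M.A.T., Panda, G.: A modified quasi-Newton method for vector optimization problem. Optimization 64, 2289–2306 (2015)
2. Berkemeier, M., Peitz, S.: Derivative-free multiobjective trust region descent method using radial basis function surrogate models. arXiv:2102.13444 (2021)
3. Bisui, N.K., Panda, G.: Adaptive trust region scheme for multi-objective optimization problem using Geršgorin circle theorem. J. Appl. Math. Comput. 68, 2151–2172 (2022)
4. Carrizo, G.A., Lotito, P.A., Maciel, M.C.: Trust region globalization strategy for the nonconvex unconstrained multiobjective optimization problem. Math. Program. 159, 339–369 (2016)
5. Cartis, C., Gould, N.I.M., Toint, Ph.L.: On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM J. Optim. 20, 2833–2852 (2010)
6. Chen, J., Li, G., Yang, X.: Variable metric method for unconstrained multiobjective optimization problems. arXiv:2207.07286 (2022)
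7. Conn, A.R., Gould, N.I.M., Toint, Ph.L.: Trust-Region Methods. SIAM, Philadelphia (2000)
8. Custódio, A.L., Diouane, Y., Garmanjani, R., Riccietti, E.: Worst-case complexity bounds of directional direct-search methods for multiobjective optimization. J. Optim. Theory Appl. 188, 73–93 (2021)
9. d'Aspremont, C., Gevers, L.: Equity and the informational basis of collective choice. Rev. Econ. Stud. 44, 199–209 (1977)
10. Ehrgott, M.: Multicriteria Optimization. Springer, Berlin (2005)
11. Fliege, J., Svaiter, B.F.: Steepest descent methods for multicriteria optimization. Math. Methods Oper. Res. 51, 479–494 (2000)
12. Fliege, J., Vaz, A.I.F., Vicente, L.N.: Complexity of gradient descent for multiobjective optimization. Optim. Methods Softw. 34, 949–959 (2019)
13. Grapiglia, G.N., Yuan, J., Yuan, Y.: On the convergence and worst-case complexity of trust-region and regularization methods for unconstrained optimization. Math. Program. 152, 491–520 (2015)
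14. Hu, Z., Ho, K., Yu, Y.: A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452 (2026)
15. Mita, K., Fukuda, E.H., Yamashita, N.: Nonmonotone line searches for unconstrained multiobjective optimization problems. J. Glob. Optim. 75, 63–90 (2019)
16. Pinheiro, M.E., Grapiglia, G.N.: Universal nonmonotone line search method for nonconvex multiobjective optimization problems with convex constraints. arXiv:2411.09466 (2024)
17. Qu, S., Goh, M., Liang, B.: Trust region methods for solving multiobjective optimisation. Optim. Methods Softw. 28, 796–811 (2013)
18. Rieussec, J., Bastin, F.: Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity. arXiv:2606.30202 (2026)
19. Ríos-Zertuche, R.: Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. Math. Oper. Res. 47, 3184–3206 (2022)
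20. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
21. Villacorta, K.D.V., Oliveira, P.R., Soubeyran, A.: A trust-region method for unconstrained multiobjective problems with applications in satisficing processes. J. Optim. Theory Appl. 160, 865–889 (2014)
22. Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. 1, 514–517 (1935)
23. Yuan, Y.: An example of non-convergence of trust region algorithms. In: Advances in Nonlinear Programming, pp. 205–215. Kluwer, Dordrecht (1998)
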